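# Pricing decisions under a component open-supply strategy: a short derivation of the equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** A manufacturer that owns a key component may sell it to a rival in the end product market. Zhu, Qian, Liu, and Lu (2021) model this decision as a three-stage game and find the equilibrium prices by optimizing over six price regions. This study gives a short, self-contained derivation. We describe an offer by the sales and the profit that it leaves to the rival, which replaces the six regional objectives by one quadratic. We assume that the rival has a positive reservation profit and that unit costs are nonnegative and below the highest customer valuations. An offer must attract the rival, deter resale, and have a nonnegative wholesale price. The equilibrium then has three cases for each ranking of the two brands, and the closed-supply zone follows from one inequality. We recover the original equilibrium tables with necessary corrections: one row is false as printed, two rows need explicit cost conditions, and overlapping rows must be read in order. The parameters that violate the cost conditions are solved as well.

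**Keywords:** game theory, pricing, component supply, customer perceived value, participation constraint

## 1. Introduction

The owner of a key technology can earn money from components, from end products, or from both (Venkatesh, Chintagunta, and Mahajan 2006; Xu, Gurnani, and Desiraju 2010). A carmaker that builds its own batteries faces this choice when another carmaker asks to buy them. Battery orders bring revenue, but the buyer competes for the same drivers, and it can stay with its present supplier if the terms are poor.

Zhu, Qian, Liu, and Lu (2021), henceforth ZQLL, study this situation as a game between a vertically integrated manufacturer and an exterior manufacturer. Customers value the exterior brand at $\theta$ times the integrated brand. The main result of ZQLL is the equilibrium pricing policy for $0<\theta<1$ and for $\theta>1$ (their Propositions 5 and 6), together with a zone in which supply stays closed (their Proposition 7). It answers two questions:

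(1) Which wholesale price and sale price should be set once supply is open?

(2) When is the market too small for any offer to attract the exterior manufacturer?

Their derivation divides the offers into six regions and determines when each region is nonempty. It then solves the regional problems in six lemmas, with seventeen cases in all, and compares the regional optima. We know of no other proof.

This paper avoids the geometry of those regions by working with the rival's sales $y$ and profit $r$. First, we show that the rival's best response amounts to bounds on $r/y^2$. Second, for $\theta<1$ we maximize one concave quadratic over a half-strip and compare the result with one other point. Third, for $\theta>1$ we show that the integrated manufacturer sells no end products, which leaves three parabolas in $y$. No result of ZQLL is used. The only assumptions are those of the model, which Section 3.1 makes explicit.

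The original statement cannot be proved exactly as printed. Row i.2.1 of its Proposition 6 is false for some parameters (Example 1). Two rows of its Proposition 5 need cost conditions, for which ZQLL give only an informal assumption that $\theta$ is large. Some rows also overlap. We solve the game without those cost conditions and then account for every row of both tables.

Section 2 reviews related work and Section 3 states the model. Section 4 gives the results and Section 5 concludes. Appendix A translates the results into the original tables, and Appendix B contains the proofs.

## 2. Literature review

### 2.1. Pricing by a supplier that competes with its buyer

The demand model comes from Chiang, Chhajed, and Hess (2003). They show that a manufacturer's direct channel can hold down a retailer's price even when it makes no sales. The offer $L$ in Section 4.2 uses their mechanism, and case II.b is the counterpart of their comparison between that policy and ordinary double marginalization.

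Venkatesh, Chintagunta, and Mahajan (2006) and Xu, Gurnani, and Desiraju (2010) examine which role the sole owner of a component should take. ZQLL give the buyer an alternative supplier. The model below and the price formulas in Appendix A are theirs. Wadhwa and Kavitha (2025, 2026) study a related game with loyal customers and operating costs. Their demand system is different, and they also optimize region by region in prices.

### 2.2. Choosing outcomes instead of prices

Our tools are classical. Grossman and Hart (1983) solve a principal's problem by finding the cheapest way to induce each action and then choosing the action. Passing between prices and quantities in a linear duopoly is standard (Singh and Vives 1984). The observation that a kink in demand is optimal for a whole interval of costs goes back to Sweezy (1939). Our contribution is to apply these ideas to the open-supply game.

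## 3. Model setting

Table 1 lists the notation. We write $\alpha^+=\max\{\alpha,0\}$.

Table 1. Notations

| Notations | Definitions |
|---|---|
| $w,\ p_i,\ p_e$ | Wholesale price, and sale prices of the integrated and exterior brands |
| $m_i,\ m_e$ | Unit assembly and sale costs of the two brands |
| $A,\ \hat A$ | Market size under closed and open supply |
| $\pi$ | Profit of the exterior manufacturer with its present supplier ($\pi^{0*}_{M_e}$ in ZQLL) |
| $x,\ y$ | Sales of the integrated and exterior brands, divided by $\hat A$ |
| $V,\ r$ | Profits of the integrated and exterior manufacturers, divided by $\hat A$ |
| $a,\ b$ | $a=1-m_i$ and $b=\theta-m_e$ |
| $k,\ q,\ z$ | $k=\pi/\hat A$, $q=b/(2\theta)$ and $z=1-p_i$ |
| $t,\ d$ | $t=\min\{1,\theta\}$ and $d=\theta-t^2$, so that $0<d<\theta$ |

### 3.1. Assumptions and game sequence

**Industry structure.** The integrated manufacturer $M_i$ makes the component at zero cost. Each end product of $M_i$ or of the exterior manufacturer $M_e$ uses one component. We assume $\pi>0$, $0\le m_i<1$ and $0\le m_e<\min\{1,\theta\}$. (If $m_e\ge\theta$, then $M_e$ can never sell at a profit in the common market.)

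**Market structure.** ZQLL take $\hat A=A+\gamma_1(1-A)$ and $\pi=\gamma_2(1-A)(1-w_0-m_e)^2/4$. Here $\gamma_1$ measures market spillover, $\gamma_2$ is the share of the outside market held by $M_e$, and $w_0$ is its present supplier's price. Our proofs allow any positive $\hat A$ and $\pi$.

**Customer preferences.** Customer types $v$ are uniform on $[0,1]$. Type $v$ values the two brands at $v$ and $\theta v$, where $\theta\ne1$, and buys the one with the larger surplus if that surplus is nonnegative.

The game has three stages.

Stage 1. $M_i$ either keeps supply closed and earns the monopoly profit $Aa^2/4$, or opens it at cost $K$.

Stage 2. If supply is open, $M_i$ makes an offer $(p_i,w)$.

Stage 3. $M_e$ chooses its best price $p_e$ and accepts the offer if $r\ge k$.

An offer is *admissible* if $M_e$ accepts it, $w\ge0$, and $w+m_e\le p_i$. The last inequality is the *resale constraint*: it keeps $M_e$ from buying finished products from $M_i$. As in ZQLL, a manufacturer that opens supply must make an admissible offer. The condition $w\ge0$ is implicit in their Propositions 2 and 4.

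### 3.2. Demand functions

Suppose that $y>0$. If $\theta<1$, then $M_e$ serves the types from $p_e/\theta$ to $\min\{1,(p_i-p_e)/(1-\theta)\}$, and $M_i$ serves all higher types. Hence
$$y=\min\{1-p_e/\theta,\ (\theta p_i-p_e)/d\},\qquad x=1-p_e/\theta-y.$$
If $\theta>1$, then $M_e$ serves the types above $1-y=\max\{p_e/\theta,\ (p_e-p_i)/d\}$, and $M_i$ serves those with $p_i\le v<1-y$. Solving for $p_e$ gives the same formulas in both scenarios:
$$x=(z-ty)^+,\qquad p_e=\theta-\theta y-tx. \tag{1}$$

## 4. Model analysis

We solve the game backward.

### 4.1. The exterior manufacturer's sourcing and pricing problem

Call $(z,y,r)$ the *outcome* of an offer. Since $r=(p_e-w-m_e)y$, the outcome determines the offer:
$$p_i=1-z,\qquad w=b-\theta y-tx-r/y. \tag{2}$$
Substitution in $V=(p_i-m_i)x+wy$ gives
$$V=by-\theta y^2-r+x(a-2ty-x). \tag{3}$$

**Lemma 1 (Attainable outcomes).** *A triple $(z,y,r)$ with $y>0$ is the outcome of an admissible offer if and only if $r\ge k$, the prices (2) satisfy $0\le w\le p_i-m_e$, and*
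$$\begin{cases} r=dy^2 & \text{if } z>ty,\\ dy^2\le r\le\theta y^2 & \text{if } z=ty,\\ r=\theta y^2 & \text{if } z<ty.\end{cases} \tag{4}$$
*If $\theta<1$, the resale constraint follows from the other conditions. If $\theta>1$ and $z\ge y$, it is equivalent to $r\ge dy(1-y)$.*

We call these outcomes admissible too. The task of $M_i$ is to maximize (3) over them.

### 4.2. The vertically integrated manufacturer's pricing problem

In this subsection we assume $k\le\theta q^2$, that is, $\hat A\ge4\theta\pi/b^2$. Proposition 3 shows that no offer is admissible otherwise.

**Scenario I:** $0<\theta<1$. Put
$$s=\sqrt{k/d},\qquad y_0=\frac{b-\theta a}{4d},\qquad y_1=\frac{b}{2(\theta+d)},\qquad \hat y=\min\{y_0,y_1\}.$$
Then $\hat y<q<2y_1$, and $s$ falls as the market grows. For $0<y\le2y_1$, define
$$C(y)=\frac{b-(\theta+d)y}{\theta},\qquad \xi(y)=\min\{(a/2-\theta y)^+,\ C(y)\},\qquad G(y)=\xi(y)\,[a-2\theta y-\xi(y)].$$
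When $r=dy^2$, the condition $w\ge0$ caps the sales of $M_i$ at $C(y)$. Its best sales are then $\xi(y)$, and they add $G(y)$ to its profit.

**Proposition 1 (Equilibrium prices when $0<\theta<1$).** *Let $k\le\theta q^2$. The equation*
$$G(\sigma)=\theta(\sigma-q)^2 \tag{5}$$
*has exactly one root $\sigma$ in $[q,2y_1]$. An optimal offer is $p_i^*=1-x-\theta y$ together with $w^*$, as given in Table 2. If*
$$b\ge(1-\sqrt\theta/2)\,a, \tag{H}$$
*then $\xi(y)=(a/2-\theta y)^+$ for all $y\le\sigma$, and*
$$\sigma=q+\frac{(a-b)^+}{2(\theta+\sqrt\theta)}. \tag{6}$$
*If (H) fails, then in case I.b the cap binds and $w^*=0$ for $s$ near $\sigma$.*

Table 2. Equilibrium outcomes when $0<\theta<1$

| Case | Condition | $y$ | $x$ | $r$ | $w^*$ |
|---|---|---|---|---|---|
| I.a | $s\le\hat y$ | $\hat y$ | $(a/2-\theta\hat y)^+$ | $d\hat y^2$ | $b/2$ |
| I.b | $\hat y<s\le\sigma$ | $s$ | $\xi(s)$ | $k$ | $\theta[C(s)-\xi(s)]$ |
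| I.c | $s\ge\sigma$ | $q$ | $0$ | $k$ | $b/2-k/q$ |

In case I.a the rival's outside option does not affect the prices. In case I.b the rival sells just enough to earn its reservation profit. In case I.c, $M_i$ sells only components and uses $p_i$ to steer the rival to the sales $q$ that maximize joint profit from the exterior brand.

**Scenario II:** $\theta>1$. Put
$$h=\sqrt{k/\theta},\qquad \bar y=\frac{d}{\theta+d},\qquad y_2=\frac{1-m_e}{2},\qquad u=\frac{1-\sqrt{(1-4k/d)^+}}{2}.$$
Two kinds of offer occur, and both have $x=0$.

- The offer $U$ leaves the rival's price unconstrained. It has $y=\max\{h,q/2\}$, $r=\theta y^2$, $w=b-2\theta y$, and any $p_i\ge\max\{1-y,\ w+m_e\}$.
- The offer $L(y)$ limits the rival's price. It has $p_i=1-y$, $r=\max\{k,\ dy(1-y)\}$, and $w=b-\theta y-r/y$.

**Proposition 2 (Equilibrium prices when $\theta>1$).** *Let $k\le\theta q^2$. Then $M_i$ sells only components, and Table 3 gives an optimal offer. Put $\delta=b^2-2\theta(1-m_e)^2$. In case II.b, the offer $U$ is optimal if and only if*
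$$\delta\ge0\quad\text{and}\quad \hat A\ge\hat A^1:=\frac{16\theta\pi}{(b+\sqrt\delta)^2}. \tag{7}$$

Table 3. Equilibrium offers when $\theta>1$

| Case | Condition | Optimal offer |
|---|---|---|
| II.a | $\bar y>\max\{y_2,u\}$ | $U$ |
| II.b | $y_2\ge\bar y$ and $y_2>u$ | The more profitable of $U$ and $L(y_2)$ |
| II.c | $u\ge\max\{\bar y,y_2\}$ | $L(\min\{u,q\})$ |

The case depends only on which of $\bar y$, $y_2$ and $u$ is largest, and $m_i$ plays no role. In both scenarios the equilibrium profit is $\hat AV^*$, where $V^*$ is the value of (3) at the listed outcome.

**Example 1.** Take $\theta=1.2$, $m_i=m_e=0.1$, $w_0=0.05$ and $\gamma_2=0.5$, as in Fig. 7b of ZQLL. With $A=0.8$ and $\gamma_1=0.5$, we get $\hat A=0.9$ and $k\approx0.020$. Row i.2.1 of their Proposition 6 applies, because
$$m_e\le\frac1{2\theta-1},\qquad k<\frac{d(1-m_e^2)}4=0.0495,\qquad k\le\frac{b^2}{16\theta}\approx0.063.$$
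That row prescribes $U$, which gives $V=b^2/(8\theta)\approx0.126$. By Lemma 1, however, the offer $(p_i,w)=(0.55,0.45)$ is admissible, with outcome $(0.45,0.45,0.0495)$. It gives $V=0.2025$, so the row is false as printed.

### 4.3. The vertically integrated manufacturer's supply strategy

**Proposition 3 (Closed-supply zone).** *In both scenarios, an admissible offer exists if and only if $\hat A\ge4\theta\pi/(\theta-m_e)^2$. Below this threshold supply stays closed. At or above it, opening is optimal if and only if $\hat AV^*-K\ge Aa^2/4$.*

The correction in Example 1 changes this decision. With $K=0$, closed supply earns $0.162$, the printed row earns about $0.113$, and the optimal offer earns about $0.182$.

## 5. Conclusion

Under the assumptions of Section 3.1, the open-supply game reduces to maximizing the quadratic (3) under the conditions of Lemma 1. Each scenario has three cases. The two switching points that ZQLL define implicitly have closed forms, namely (6) under (H) and (7).

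For the integrated manufacturer, the results show that a low price on its own product can be valuable even when the market is large and that product does not sell. Further work could apply the same change of variables to nonuniform valuations or to several exterior manufacturers.

## Appendix A. Recovery of the original tables

Row labels in this appendix are those of ZQLL. Two pairs of their cases can overlap: i.1.2 and i.1.4 in their Proposition 5, and i.1 and i.3 in their Proposition 6. In each pair the earlier case must take precedence.

**Their Proposition 5.** Assume (H), and put $y_a=a/(2\theta)$. For $Y>0$, the inequality $s\le Y$ means $\hat A\ge\pi/(dY^2)$. The choices $Y=2y_1,\ |y_0|,\ y_a,\ q,\ y_1$ give their thresholds
$$\frac{\theta(2-\theta)^2\pi}{(1-\theta)b^2},\quad \frac{16\theta(1-\theta)\pi}{(\theta m_i-m_e)^2},\quad \frac{4\theta\pi}{(1-\theta)a^2},\quad \frac{4\theta\pi}{(1-\theta)b^2},\quad \frac{4\theta(2-\theta)^2\pi}{(1-\theta)b^2}.$$
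Their cases i.1 and i.2 are $y_a\ge y_1$ and $y_a<y_1$. Since $4dy_0+2\theta^2y_a=(4d+2\theta^2)y_1$, we have $\hat y=y_0\le y_a$ in the first and $\hat y=y_1>y_a$ in the second. By (6), $\sigma=q$ if $y_a\le q$, and $q<\sigma<y_a$ otherwise. In the latter case their switching point is $\hat A^0=\pi/(d\sigma^2)$. Table 2 now gives their prices.

| Rows | Condition | Case | $(p_i^*,w^*)$ |
|---|---|---|---|
| i.1.1 | $y_a\ge y_1,\ s\le y_0$ | I.a | $(1-a/2,\ b/2)$ |
| i.2.1 | $y_a<y_1,\ s\le y_1$ | I.a | $(1-\theta y_1,\ b/2)$ |
| i.1.2.1 | $y_a\ge y_1,\ y_0<s\le\min\{y_a,\sigma\}$ | I.b | $(1-a/2,\ b-\theta a/2-2ds)$ |
| i.1.3, i.2.2 | $\max\{y_a,y_1\}<s<q$ | I.b | $(1-\theta s,\ b-(\theta+d)s)$ |
| i.1.2.2, i.1.4, i.2.3, ii | Each implies $s\ge\sigma$ | I.c | $(1-b/2,\ b/2-k/q)$ |

Two cost conditions are needed for the printed table.

- Row i.1.1 is printed with $|y_0|$ in place of $y_0$, which is correct only if $\theta m_i>m_e$. Otherwise its prices give $w+m_e\ge\theta p_i$, so $M_e$ cannot sell at a profit. In that case the row must be deleted, along with the upper bound on $\hat A$ in i.1.2.
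- If (H) fails, row i.1.2.1 prescribes a negative wholesale price for $s$ near $\sigma$. Table 2 gives the optimum in that case too.

**Their Proposition 6.** For $0<Y\le1/2$, the inequality $u<Y$ means $\hat A>\pi/[dY(1-Y)]$. The choices $Y=\bar y,\ y_2,\ q$ give their thresholds
$$\frac{(2\theta-1)^2\pi}{\theta(\theta-1)^2},\qquad \frac{4\pi}{(\theta-1)(1-m_e^2)},\qquad \frac{4\theta^2\pi}{(\theta-1)(\theta^2-m_e^2)}.$$
Their conditions $m_e\le1/(2\theta-1)$, $m_e\le\theta/(2\theta-1)$ and $\hat A\ge16\theta\pi/b^2$ mean $y_2\ge\bar y$, $q\ge\bar y$ and $h\le q/2$, respectively. Table 3 now gives their prices.

| Rows | Condition | Case | Prices |
|---|---|---|---|
| i.1.1, i.1.2 | $u<\bar y,\ y_2<\bar y$ | II.a | $U$, with $w^*=\min\{b/2,\ b-2\theta h\}$ |
| ii.1, ii.2 | $q<\bar y$, so $y_2,h,u<\bar y$ | II.a | $U$ |
| i.2.1, i.2.2.1, i.2.2.2 | $u<y_2,\ y_2\ge\bar y$ | II.b | $U$ if (7) holds, otherwise $(1-y_2,\ y_2)$ |
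| i.3 | $y_2\le u<q,\ u\ge\bar y$ | II.c | $(1-u,\ 1-u-m_e)$ |
| i.4 | $u\ge q\ge\bar y$ | II.c | $(1-q,\ b/2-k/q)$ |

The only discrepancy is row i.2.1, where $h\le q/2$ and ZQLL always choose $U$. By (7), that choice is right exactly when $\delta\ge0$.

## Appendix B. Proofs

We use two facts repeatedly. First, $by-\theta y^2=\theta q^2-\theta(y-q)^2$. Second, if $x=0$, $y\le q$ and $r\le\theta y^2$, then (2) gives $w\ge b-2\theta y\ge0$.

### Proof of Lemma 1

By (1), choosing sales $y>0$ earns $M_e$
$$f(y)=\min\{y(b-w-tz-dy),\ y(b-w-\theta y)\}.$$
Zero sales earn nothing, and $f<0$ at sales that would need a negative price. Since $k>0$, we may therefore maximize over all $y>0$.

The function $f$ is strictly concave. Its derivative is $f(y)/y-dy$ where $ty<z$, and $f(y)/y-\theta y$ where $ty>z$. So $y$ is the unique maximizer exactly when $r=f(y)$ satisfies (4). The equation $r=f(y)$ is (2), and the remaining conditions are the definition of admissibility.

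If $\theta<1$, then $0\le w+m_e<p_e\le\theta p_i-dy$, which implies $w+m_e<p_i$. If $\theta>1$ and $z\ge y$, then (1) gives $p_e-p_i=d(1-y)$. The resale constraint $p_e-r/y\le p_i$ then reads $r\ge dy(1-y)$. ∎

### Proof of Proposition 1

The number $G(y)$ is the maximum of $x(a-2\theta y-x)$ over $0\le x\le C(y)$. Hence $G$ is continuous, nonnegative and nonincreasing, with $G(2y_1)=0$. It follows that (5) has a unique root $\sigma$, and that $G(y)-\theta(y-q)^2$ has the sign of $\sigma-y$ on $[q,2y_1]$.

*Outcomes with $y<s$.* Here $r\ge k>dy^2$, so $x=0$ by (4). With $V_0=\theta q^2-k$, (3) gives
$$V\le V_0-\theta(y-q)^2. \tag{8}$$
If $s\ge q$, then $dq^2\le k\le\theta q^2$, so outcome I.c is admissible. It earns $V_0$.

*Outcomes with $y\ge s$.* Replace the outcome by $(x+\theta y,\ y,\ dy^2)$. This keeps $x$, (4) and $r\ge k$, and it lowers neither $w$ nor $V$. We may thus assume that
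$$w=\theta[C(y)-x],\qquad V=ax+by-(x+\theta y)^2-2dy^2.$$
Since $w\ge0$, the point $(x,y)$ lies in the half-strip $[0,C(s)]\times[s,\infty)$. This is empty if $s>2y_1$, so let $s\le2y_1$.

The function $V$ is strictly concave, and $\partial V/\partial y=2w-b$. For fixed $y$, its maximizer over $x\ge0$ is $(a/2-\theta y)^+$. At that value of $x$,
$$2w-b=\min\{4d(y_0-y),\ 2(\theta+d)(y_1-y)\}, \tag{9}$$
which decreases in $y$ and vanishes at $\hat y$.

If $s\le\hat y$, point I.a has the best $x$, and it has $w=b/2$ and $\partial V/\partial y=0$. If $s>\hat y$, point I.b lies on the edge $y=s$ and has the best $x$ in $[0,C(s)]$. There $\partial V/\partial y<0$: this follows from (9) if the cap is slack, and from $w=0$ if it binds. In each case the point is admissible, and by concavity it maximizes $V$ on the half-strip.

*Comparison.* For every $s\le2y_1$, the outcome listed in I.b is admissible and earns
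$$V_0+G(s)-\theta(s-q)^2.$$
If $s\le q$, this exceeds the bound (8) for every $y<s$, so the maximizer on the half-strip is optimal. If $q\le s\le2y_1$, the optimum is the better of I.b and I.c, and their difference has the sign of $\sigma-s$. If $s>2y_1$, only I.c remains. This proves Table 2.

*The threshold.* Without the cap, (5) reads $(a/2-\theta\sigma)^+=\sqrt\theta(\sigma-q)$. Its only root $\sigma_0$ is the right side of (6). Let
$$W(y)=\theta\,[C(y)-(a/2-\theta y)^+],$$
which decreases by (9). If $a\le b$, then $W(\sigma_0)=\theta C(q)>0$. If $a>b$, then
$$W(\sigma_0)=b-\theta a/2-2d\sigma_0=\sqrt\theta\,[\,b-(1-\sqrt\theta/2)a\,].$$
So $W(\sigma_0)\ge0$ exactly when (H) holds. In that case the cap has no effect on $(0,\sigma_0]$, and $\sigma=\sigma_0$. If (H) fails, then $W(\sigma)<0$, since $W(\sigma)\ge0$ would force $\sigma=\sigma_0$. The cap then binds near $\sigma$. ∎

### Proof of Proposition 2

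Note that $h,y_2\le q\le1/2$ and $\bar y<1/2$. The definitions also give
$$dy(1-y)\le\theta y^2\iff y\ge\bar y\quad(y>0),\qquad\qquad k<dy(1-y)\iff u<y\quad(0<y\le1/2).$$
Since $d\bar y(1-\bar y)=\theta\bar y^2$, we have $u<\bar y$ if and only if $h<\bar y$.

Suppose that $x>0$. Lemma 1 gives $dy^2=r\ge dy(1-y)$, so $y\ge1/2$ and the last term of (3) is negative. Lowering $z$ to $y$ keeps the outcome admissible and raises $V$. We may thus assume $z\le y$.

If $z<y$, then $r=\theta y^2$, $y\ge h$ and $V=by-2\theta y^2$. The offer $U$ is admissible and attains
$$V_U=\max_{y\ge h}\,(by-2\theta y^2).$$
If $z=y$, then $\max\{k,\ dy(1-y)\}\le r\le\theta y^2$. Hence $y\ge\bar y$ and
$$V\le\min\{by-\theta y^2-k,\ \ y(2y_2-y)\}. \tag{10}$$
These two parabolas peak at $q$ and $y_2$. The offer $L(y)$ attains the bound. It is admissible whenever $y\le q$ and its $r$ is at most $\theta y^2$, because $y\le1/2$ gives $r\ge dy^2$.

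*Case II.a.* The second parabola decreases for $y\ge\bar y$. Its value at $\bar y$ is $b\bar y-2\theta\bar y^2$, which is at most $V_U$ because $\bar y>h$. So $U$ is optimal.

*Case II.b.* Here $k<dy_2(1-y_2)\le\theta y_2^2$. So $L(y_2)$ is admissible and earns $y_2^2$, the peak value of the second parabola. The optimum is therefore $\max\{V_U,y_2^2\}$. Finally, $V_U\ge y_2^2$ exactly when $by-2\theta y^2=y_2^2$ has a real root $y\ge h$. This means $\delta\ge0$ and $h\le(b+\sqrt\delta)/(4\theta)$, which is (7).

*Case II.c.* Here $h\ge\bar y$, so $U$ also has $r\ge dy(1-y)$ and obeys (10). If $u\ge q$, then $L(q)$ has $r=k\le\theta q^2$ and attains the peak of the first parabola. If $u<q$, then $k=du(1-u)\le\theta u^2$, so $L(u)$ is admissible and the parabolas meet at $u$. The first increases up to $u$ and the second decreases after $u$, so $L(u)$ is optimal. ∎

**Remark (Uniqueness).** In both proofs, each replacement raises $V$ strictly if it changes $(x,y,r)$, and each function maximized is strictly concave. So the optimal $(x,y,r)$, and with it $w^*$, is unique apart from the ties at $s=\sigma$ and at $\hat A=\hat A^1$ in case II.b. By (1) and (4), this triple also determines $p_i^*$ unless $r=\theta y^2$.

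### Proof of Proposition 3

For an admissible offer, (2) and $w\ge0$ give
$$k\le r\le by-\theta y^2\le b^2/(4\theta).$$
Conversely, the offer $(p_i,w)=(1,0)$ satisfies the resale constraint and lets $M_e$ earn $r=b^2/(4\theta)$. It is therefore admissible whenever $k\le b^2/(4\theta)$. The last claim compares the two payoffs in Stage 1. ∎
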